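# Asymptotic optimal cost of the random bipartite traveling-salesman problem with capacity $k$ in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tour that alternates between red and blue points is the route of a vehicle carrying one item at a time from red to blue. We ask what is gained if the vehicle can hold $k$ items. We take $N$ independent uniform points of each colour in the unit square or flat torus, and charge each step the $p$-th power of its length, $p\ge1$. For $k=o(\sqrt{\log N})$ we prove that the optimal cost is asymptotically an explicit multiple of the assignment cost. For $p=2$ its average is asymptotic to
$$\frac{1}{\pi}\,\frac{\log N}{(k-1)^2+1}.$$
The same holds for coverings by loops. We also determine the order of the average cost for every $k$. In the square, for $k/\sqrt{\log N}\to\infty$, we show that it is asymptotic to that of the monopartite tour.

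## 1. Introduction

The traveling-salesman problem (TSP) asks for the cheapest closed route through a set of points. Single instances are hard, but the optimal cost of large random instances obeys precise laws [2].

In the Euclidean version a step from $x$ to $y$ costs $|x-y|^p$. In the monopartite problem all steps are allowed. In the bipartite problem there are $N$ red and $N$ blue points, and the colours must alternate. For uniform points in two dimensions and $p\ge1$, three results are our starting point.

- **i)** The monopartite tour has average cost of order $N^{1-p/2}$. Ajtai, Komlós and Tusnády [3] found that the optimal red–blue assignment, of cost $\mathsf M$, is more expensive:
$$\mathbb E\,\mathsf M\asymp N^{1-p/2}(\log N)^{p/2}.\tag{1}$$
- **ii)** For $p=2$, on the square and on the torus,
$$\mathbb E\,\mathsf M\sim\frac1{2\pi}\log N,\tag{2}$$
as predicted in [4] and proved in [5]. On the torus, a recent preprint [7], building on [6], identifies the constant in (1) for every $p$.
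- **iii)** Capelli, Caracciolo, Di Gioacchino and Malatesta [1] found that the bipartite tour asymptotically costs $2\mathsf M$, hence $\frac1\pi\log N$ for $p=2$. A proof of the quadratic case, valid in general domains, is in [8].

The factor 2 has a simple explanation: an alternating tour consists of two assignments. But such a tour is also a delivery route, on which an item is collected at each red point and dropped at the next blue one. *What replaces the factor 2 when $k$ items can be on board?*

The obvious guess is $2/k$, obtained by serving $k$ neighbouring edges of the assignment with one round trip. We show that this guess is wrong whenever $p>1$ and $k\ge3$. For $p=2$ and $k=o(\sqrt{\log N})$ the factor is $2/(k^2-2k+2)$. We find it for every $p\ge1$ in this range of $k$, and we show that $\sqrt{\log N}$ is the capacity at which bipartite behaviour gives way to monopartite behaviour.

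For $p=1$ the problem is known as the $k$-delivery TSP, and it has been studied through approximation algorithms [9–12]. Their analyses use the triangle inequality to compare the optimum with tours and matchings, and we regard the case $p=1$ of parts (a) and (b) of our theorem as essentially contained in them. For $p>1$ and $k\ge3$ we know of no earlier asymptotic result. A crossover of a similar kind occurs, at capacity $\sqrt N$, in routing from a single depot [13].

Section 2 defines the model and states the theorem. Section 3 explains the constant and reduces most of the theorem to two bounds. These are proved in Sections 5 and 6, using the lemmas of Section 4. Section 7 treats large capacities.

## 2. The model

Take $N$ red and $N$ blue points, independent and uniform in the unit square or the flat unit torus.

A *$k$-loop* is a cyclic sequence of points $x_t$, none repeated, that admits *loads* $j_t\in\{0,\dots,k\}$ with
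$$j_t-j_{t-1}=\begin{cases}+1&\text{if $x_t$ is red,}\\-1&\text{if $x_t$ is blue.}\end{cases}$$
The step $x_t\to x_{t+1}$ carries the load $j_t$ and costs $|x_{t+1}-x_t|^p$. Loops with two points are allowed. The loads of a loop can always be shifted so that their minimum is $0$.

A *$k$-covering* is a partition of all the points into $k$-loops. A *$k$-tour* is a $k$-covering with one loop. We write $\mathsf C_k\le\mathsf H_k$ for their optimal costs, and $\mathsf T\le \mathsf H_k$ for the cost of the optimal monopartite tour through the $2N$ points. Then $\mathsf H_1$ is the bipartite TSP cost, $\mathsf C_1=2\mathsf M$, and the bipartite 2-factor lies between them.

Let $q=p/(p-1)$ and define
$$\nu_k=\Big(\frac{k^q+|k-2|^q}{2}\Big)^{1/q},\qquad \gamma_k=\frac{2}{\nu_k^{\,p}},\tag{3}$$
with $\nu_k=k$ when $p=1$. Note that $\max(1,k/2)\le\nu_k\le k$.

**Theorem.** *Fix $p\ge1$ and let $k=k(N)\ge1$.*

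*(a) On the square and on the torus, if $k=o(\sqrt{\log N})$, then*
$$\mathbb E\,|\mathsf H_k-\gamma_k\mathsf M|+\mathbb E\,|\mathsf C_k-\gamma_k\mathsf M|=o(\gamma_k\,\mathbb E\,\mathsf M).$$

*(b) On the square and on the torus, uniformly in $k\ge1$ and $N\ge2$,*
$$\mathbb E\,\mathsf H_k\asymp\mathbb E\,\mathsf C_k\asymp N^{1-p/2}\Big(1+\frac{\sqrt{\log N}}{k}\Big)^p .$$

*(c) On the square, if $k/\sqrt{\log N}\to\infty$, then $\mathbb E\,\mathsf H_k/\mathbb E\,\mathsf T\to1$.*

Part (a) and (2) give the formula in the abstract. The first values of $\gamma_k$ are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $p=1$ | 2 | 1 | 2/3 | 1/2 | 2/5 |
| $p=2$ | 2 | 1 | 2/5 | 1/5 | 2/17 |

## 3. Scaling argument

From now on lengths are multiplied by $\sqrt N$, so the domain $\Omega$ has area $N$ and each colour has unit density. We put $\Lambda=\log N$ and take $N$ large. Constants $C$ depend only on $p$, unless otherwise indicated. Red points have *charge* $+1$ and blue points $-1$.

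We begin with a heuristic. Density fluctuations force a current of items $J$, of size $\sqrt\Lambda$, and the assignment pays $|J|^p$ per unit area to carry it. A tour makes two steps per unit area. Vehicles do not accumulate, so a step with load $j$ contributes to the current with weight $j-k/2$.

It would be best to use only the loads $0$ and $k$, but consecutive loads differ by one. The best available choice is to move along $J$ with loads alternating between $k$ and $k-1$, and to return with loads alternating between $0$ and $1$. Optimizing the step lengths by Hölder's inequality gives a mean step $|J|/\nu_k$, which leads to (3). An item thus stays on board for many steps, and the vehicle serves other points along the way.

We now make this precise. The *mean step* of a covering of cost $E$ is $(E/2N)^{1/p}$. Let $\ell_{\mathsf C}(k)\le\ell_{\mathsf H}(k)$ be the mean steps of the optimal covering and tour. For a random variable write $[Z]=(\mathbb E|Z|^p)^{1/p}$. Norms $\|\cdot\|_r$ on $\Omega$ refer to the probability measure $dx/N$. For $f$ of mean zero let
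$$\|f\|_{-1,r}=\sup\Big\{\frac1N\int_\Omega f\varphi\ :\ \|\nabla\varphi\|_{r/(r-1)}\le1\Big\}.$$

Divide $\Omega$ into equal square *boxes* $Q$ of side $S\in[\Lambda^A,2\Lambda^A]$, where $A=A(p)$ is a large constant. Let $\Xi_Q$ be the total charge in $Q$, let $\xi=\Xi_Q/S^2$ on $Q$, and set
$$\beta=\|\xi\|_{-1,p}.$$
This is the size of the optimal current at scale $S$. Lemma 1 below gives
$$\mathbb E\|\xi\|_{-1,r}^r\le C_r\Lambda^{r/2}\qquad(r\ge1).\tag{4}$$

**Proposition 1.** *Uniformly in $k\ge1$, $\ [(\beta-\nu_k\ell_{\mathsf C}(k))_+]=o(\sqrt\Lambda)$.*

**Proposition 2.** *For fixed $\delta\in(0,\frac1{10})$, large $N$ and $1\le k\le\Lambda$,*
$$\Big[\Big(\nu_k\ell_{\mathsf H}(k)-\frac{\beta}{1-5\delta}\Big)_+\Big]\le C_\delta\big(k+\sqrt{\log\Lambda}\big).$$

For the assignment, the comparison with a negative Sobolev norm is the method of [4–6].

*Proof of parts (a) and (b).* Let $k=o(\sqrt\Lambda)$. Since $\delta$ is arbitrary, the propositions and (4) give
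$$[\nu_k\ell_{\mathsf H}(k)-\beta]+[\nu_k\ell_{\mathsf C}(k)-\beta]=o(\sqrt\Lambda).$$
This applies in particular to $\nu_1\ell_{\mathsf C}(1)=(\mathsf M/N)^{1/p}$, so we may replace $\beta$ by that quantity. Now use $|x^p-y^p|\le p|x-y|(x+y)^{p-1}$, Hölder's inequality and (1) to obtain (a).

We have also shown that $[\beta]\asymp\sqrt\Lambda$. Proposition 1 then gives $[\ell_{\mathsf C}(k)]\ge c\sqrt\Lambda/k$. Each step is at least as long as the distance from its starting point to the nearest other point, so also $[\ell_{\mathsf C}(k)]\ge c$. The upper bound in (b) follows from Proposition 2 for $k\le\Lambda$, and from monotonicity in $k$ for larger $k$. Bounded $N$ affects only the constants. ∎

We call an event *negligible* if its probability decays faster than every power of $N$. The variables in the two propositions are bounded by powers of $N$, so such events can be ignored. By Chernoff's bound, outside a negligible event,
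$$\text{every box contains between $S^2-\Lambda S$ and $S^2+\Lambda S$ points of each colour.}\tag{5}$$
In Sections 5 and 6 we condition on box counts satisfying (5). The points are then independent and uniform in their boxes.

## 4. Three lemmas

We use two standard facts.

**Moving points.** If the points are displaced by distances $d_i$, the $p$-th root of the cost of a given covering changes by at most $2(\sum d_i^p)^{1/p}$, by Minkowski's inequality. We may therefore build tours on convenient configurations, in which several points may coincide.

**Transport.** Let $W_p^p$ denote the optimal transport cost for $|x-y|^p$. If $f,g\ge\theta>0$ are densities of equal mass, then
$$W_p(f,g)\le\theta^{-1/q}N^{1/p}\|f-g\|_{-1,p}.\tag{6}$$
For $p=1$ this is Kantorovich duality. For $p>1$, the Hahn–Banach theorem gives a field $J$ with divergence $f-g$, no boundary flux, and $\|J\|_p=\|f-g\|_{-1,p}$. The Benamou–Brenier inequality [15, Thm. 8.3.1], applied to $f_t=(1-t)f+tg$ with velocity $J/f_t$, yields (6).

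A *flow* on a graph is an antisymmetric real function on oriented edges, and its divergence is the net outflow. A grid of square *cells* is viewed as a graph in which cells sharing a side are adjacent.

**Lemma 1.** *Divide a square of side $s$ into cells of side $\tau\in[1,\tau_0]$, and take $n\le2s^2$ independent uniform points in it. Let $\chi_z$ be the number of points in cell $z$ minus its mean, and let $f=\chi_z/\tau^2$ on $z$. Then $f=\operatorname{div}J$ for a field with no boundary flux, and $\chi=\operatorname{div}F$ for a flow, such that for all $r\ge1$, points $y$ and edges $e$,*
$$\mathbb E|J(y)|^r+\mathbb E|F_e|^r\le C_{r,\tau_0}\log^{r/2}(2+s).$$

*Proof.* For a point $x$, let $J_x=\nabla u$, where $u$ solves the Neumann problem $\Delta u=\tau^{-2}\mathbf 1_{\text{cell of }x}-s^{-2}$. The Green function of a square satisfies $|\nabla G(x,y)|\le C/|x-y|$, by reflection from the torus. Hence $|J_x(y)|\le C/(1+|x-y|)$.

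Let $J$ be the sum of $J_x$ over the $n$ points. The terms are independent and centred, and $n\,\mathbb E|J_x(y)|^r\le C_r\log(2+s)$ for $r\ge2$. Rosenthal's inequality gives the bound on $J$. Take for $F_e$ the flux of $J$ across the corresponding side. ∎

To get (4), apply the lemma to each colour in $\Omega$, with cells of side in $[1,2]$ that subdivide the boxes. Then $\xi$ is the conditional expectation of $f_{\rm red}-f_{\rm blue}$ given the box counts. Use $\|\operatorname{div}J\|_{-1,r}\le\|J\|_r$ and Jensen's inequality.

The next lemma says that any pattern of lower density can be extracted from a random sample at small cost.

**Lemma 2.** *Fix $\rho,\eta>0$. Take at least $(\rho+\eta)s^2$ independent uniform points in a square $Q$ of side $s$, and a deterministic finite family of targets $y\in Q$. Suppose that for each target there is $w_y\in[1,s]$ such that every axis-parallel square $I\subset Q$ containing $y$, of side at least $w_y$, holds at most $\rho|I|$ targets.*

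*Then distinct points can be moved onto the targets, over distances $d_y$ with $\mathbb E\,d_y^r\le C_{r,\rho,\eta}w_y^r$ for all $r\ge1$. On any grid of cells of side in $[1,\tau_0]$, the resulting change of the cell counts is the divergence of a flow with*
$$\mathbb E\sum_e|F_e|^p\le C_{\rho,\eta,\tau_0}\sum_yw_y^{2p+1}.$$

*Proof.* Treat the dyadic subsquares of $Q$ in order of increasing size, starting from side in $[1,2)$. In each, pair free targets with free points as long as both exist.

If $y\in I$ is still free after $I$ has been treated, then $I$ has fewer points than targets. This is impossible for $I=Q$. If $I$ has side $v\ge w_y$, it has probability at most $e^{-cv^2}$, with $c=c(\rho,\eta)$, by Chernoff's bound. The moment bound follows.

Route each move along a shortest path of cells, and put $R_y=w_y+d_y$. The path of $y$ has at most $CR_y$ edges and stays within $CR_y$ of $y$. Among the targets whose paths use an edge $e$, choose $y$ with $R_y$ largest. All these targets lie within $CR_y$ of $y$, so the hypothesis gives $|F_e|\le CR_y^2$. Hence $\sum_e|F_e|^p\le C\sum_yR_y^{2p+1}$. ∎

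The third lemma is deterministic. It carries an arbitrary flow with efficiency of order $k$, and joins everything into one tour. Its first step adapts the tour-splitting idea of [9–11], and its last step is the reconnection used in [1]. The second step replaces the triangle inequality, which fails for $p>1$.

**Lemma 3.** *Let $G$ be a connected subgraph of a square lattice of spacing $\tau$, with $m\ge3$ sites. At each site $z$ place two red–blue pairs and an ordered list of further points, called a word, of total charge $\chi_z$. Suppose that the words contain $n_w$ points in all, and that $\chi=\operatorname{div}F$ for a flow on $G$. Suppose that we are also given $n_0$ disjoint $k$-loops of total cost $E_0$, on other points, each point being within distance $\tau$ of a site.*

*Then there is a $k$-tour through all these points whose cost $E$ satisfies*
$$E^{1/p}\le E_0^{1/p}+C\tau\Big(m+n_0+\frac{n_w}k+\sum_e\Big|\frac{F_e}k\Big|^p\Big)^{1/p}.$$
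*Consecutive points of a word are consecutive in the tour, in the same order, with at most $C(1+n_w/k)$ exceptions in all.*

*Proof. Step 1: loops for the words.* The cube of a connected graph with at least three vertices is Hamiltonian [16]. So the sites have a cyclic order in which consecutive sites are at graph distance at most 3. Joining them by shortest paths gives a walk $\Gamma$ that visits each site at most $C$ times.

Read the words in this order. Put $h=\lceil k/3\rceil$, and cut the list each time the charge accumulated since the last cut reaches $\pm h$. The total charge is zero. Thus there are equally many positive and negative segments, and the final segment, if any, is neutral. The segments occupy stretches of $\Gamma$ with no steps in common.

Let $\zeta_z$ be the number of positive minus the number of negative segments ending at $z$. The charge accumulated since the last cut, carried along $\Gamma$, is a flow bounded by $Ch$, with divergence $\chi-h\zeta$. Therefore $\zeta$ is the divergence of a flow bounded by $|F_e|/h+C$. By the integrality theorem for flows, this flow can be taken integral, after increasing $C$ by one. Decomposing it into paths, we pair the positive with the negative segments and join their end sites, using each edge $e$ at most $|F_e|/h+C$ times.

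For each pair, form a closed walk that covers both stretches and the joining path twice. Along it, collect first the positive segment and then the negative one, each in its own order. The partial charges lie in $[-(h-1),2h-1]$. Since $3h-2\le k$, the collected points form a $k$-loop. Collect the neutral segment by walking its stretch forth and back.

*Step 2: shortening the steps.* Let $\mu_z$ be the total number of moves of these walks that arrive at $z$. Then
$$\mu_z\le C\Big(1+\sum_{e\ni z}|F_e|/k\Big).$$
Give each such move the weight $1/\mu_z$. Cut every walk into consecutive windows of weight in $[1,2)$ and a remainder of weight less than 1.

The moves arriving at one site have total weight 1, so any $i$ windows reach at least $i$ sites. By Hall's theorem, each window can be given its own site among those it reaches. On one arrival there within the window, insert one of the two pairs of that site into the loop. Use the order red–blue if the load is below $k$, and blue–red otherwise.

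Each step of the resulting $k$-loops spans a part of a walk of weight less than 5. If this part has $v$ moves, Hölder's inequality gives $v^p\le5^{p-1}\sum\mu_z^{p-1}$, the sum running over these moves. The total cost of the loops is thus at most $5^{p-1}\tau^p\sum_z\mu_z^p$.

*Step 3: merging.* Make every unused pair a loop of cost zero. There is at least one at each site. Including the given loops, we have at most $n_0+2m+n_w/h+1$ loops.

In each loop, shift the loads to have minimum 0 and choose a step $x_i\to y_i$ of load 0. Attach the loop to a site nearest to $x_i$, and number the loops following the cyclic order of the sites. Then $|x_i-x_{i+1}|\le5\tau$.

Replacing every step $x_i\to y_i$ by $x_i\to y_{i+1}$ gives a single $k$-tour. By Minkowski's inequality, the $p$-th root of the cost grows by at most $5\tau(\#\text{loops})^{1/p}$. Words are broken only at the cuts of Step 1 and at the chosen steps of the at most $n_w/h+1$ loops that contain them. ∎

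## 5. Lower bound

We prove Proposition 1, first for $p>1$.

*A regular test function.* Choose $\varphi_0$ with $\|\nabla\varphi_0\|_q\le1$ and $N^{-1}\int\xi\varphi_0=\beta$. Let $\mathcal M$ be the maximal function of $|\nabla\varphi_0|$, so that $\|\mathcal M\|_q\le C$.

We use Lipschitz truncation [17]: for every $\lambda>0$ there is a $C\lambda$-Lipschitz function $\varphi_1$ with $\nabla\varphi_1=\nabla\varphi_0$ almost everywhere on $\{\mathcal M\le\lambda\}$. The sum of $\lambda^q|\{\mathcal M>\lambda\}|$ over dyadic $\lambda$ is at most $CN$. Hence some $\lambda\in[\Lambda,\Lambda^2]$ gives
$$\|\nabla\varphi_1\|_q^q\le1+C/\log\Lambda .$$

Let $r<q$ be the exponent conjugate to $2p$. Then
$$\|\nabla(\varphi_1-\varphi_0)\|_r^r\le \frac CN\int_{\mathcal M>\lambda}\mathcal M^r\le C\lambda^{r-q}=o(1).$$
With $\beta'=\|\xi\|_{-1,2p}\ge\beta$, it follows that $N^{-1}\int\xi\varphi_1\ge\beta-o(1)\beta'$.

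Let $\varphi$ be a radial mollification of $\varphi_1$ at scale $\sqrt S$, after even reflection in the case of the square. Then
$$\|\nabla\varphi\|_q\le1+o(1),\qquad|\nabla\varphi|\le C\Lambda^2,\qquad|D^2\varphi|\le C\Lambda^2/\sqrt S.\tag{7}$$
By (5), $|\xi|\le2\Lambda/S$. So mollification changes $N^{-1}\int\xi\varphi_1$ by at most $C\Lambda^3/\sqrt S=o(1)$.

Define
$$X=\frac1N\Big(\sum_{\rm red}\varphi-\sum_{\rm blue}\varphi\Big),\qquad Y=\frac1{2N}\sum_{\text{all points}}|\nabla\varphi|^q .$$
The function $\varphi$ depends only on the box counts. Given these, $X$ has mean $N^{-1}\int\xi\varphi$, and $Y$ has mean at most $(1+\Lambda/S)\|\nabla\varphi\|_q^q$. The summands are independent, and each oscillates by at most a power of $\Lambda$. By Hoeffding's inequality, outside a negligible event,
$$X\ge\beta-o(1)(1+\beta'),\qquad Y\le1+o(1).\tag{8}$$

*Testing a covering.* Consider any $k$-covering, with step lengths $d_t$ and mean step $\ell$. Summation by parts along each loop gives
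$$X=\frac1{2N}\sum_t(k-2j_t)\big(\varphi(x_{t+1})-\varphi(x_t)\big).\tag{9}$$
Put $u_t=|k-2j_t|$ and $g_t=\min(|\nabla\varphi(x_t)|,|\nabla\varphi(x_{t+1})|)$.

The two steps at a point have loads $j$ and $j+1$ for some $0\le j\le k-1$. By convexity in $j$,
$$u_{t-1}^q+u_t^q\le k^q+|k-2|^q=2\nu_k^q.$$
Therefore
$$\sum_tu_t^qg_t^q\le\sum_t\frac{u_{t-1}^q+u_t^q}2\,|\nabla\varphi(x_t)|^q\le2N\nu_k^qY.$$

Let $\vartheta=\min(1,p-1)$. By (7),
$$|\varphi(x_{t+1})-\varphi(x_t)|\le d_tg_t+C\Lambda^2d_t\,(d_t/\sqrt S)^\vartheta .$$
Insert this in (9), and use Hölder's inequality, $1+\vartheta\le p$ and $u_t\le2\nu_k$. We get
$$X\le\nu_k\ell\,\Big(Y^{1/q}+C\Lambda^2(\ell/\sqrt S)^\vartheta\Big).$$

If $\ell\le\Lambda$, the bracket is at most $1+o(1)$, provided $A>2+4/\vartheta$. If $\ell>\Lambda$, then $(\beta-\nu_k\ell)_+\le(\beta-\Lambda)_+\le\beta^2/\Lambda$. In both cases, by (8),
$$(\beta-\nu_k\ell)_+\le o(1)(1+\beta')+\beta'^2/\Lambda .$$
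The proposition follows from (4) with $r=2p$.

For $p=1$ take $\varphi=\varphi_0$, which is 1-Lipschitz. Hoeffding's inequality gives $X\ge\beta-o(1)$, and (9) gives $X\le k\ell$. ∎

## 6. Upper bound

We prove Proposition 2. We build a regular configuration that realizes the picture of Section 3, extract it from the random points, and serve the remaining points by Lemma 3.

*Step 1: the regular configuration.* Choose $a,b\in[-1,1]$ such that
$$ka+(k-2)b=1,\qquad |a|^p+|b|^p=2^{1-p}\nu_k^{-p}.\tag{10}$$
For $k=1$ take $a=-b=\frac12$. For $k\ge2$ and $p>1$ take $a=k^{q-1}/(2\nu_k^q)$ and $b=(k-2)^{q-1}/(2\nu_k^q)$. For $k\ge2$ and $p=1$ take $a=1/k$ and $b=0$.

Order the boxes so that consecutive ones are adjacent. Define integers $\alpha_Q$ and $\omega_Q$ by requiring their partial sums to be the integer parts of the partial sums of $a\Xi_Q$ and $(a+b)\Xi_Q$, respectively. Both sequences sum to zero, and their terms are $O(\Lambda S)$.

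Let $n=\lfloor(1-4\delta)S^2/2\rfloor$. In each box $Q$ we place six families of objects. All points of one object have the same position.

| Object | Points, in order | Load | Number |
|---|---|---|---|
| low red | red | $0\to1$ | $n+\alpha_Q$ |
| low blue | blue | $1\to0$ | $n$ |
| high red | red | $k-1\to k$ | $n+\alpha_Q$ |
| high blue | blue | $k\to k-1$ | $n$ |
| loading stop | one blue, $k-1$ red | $1\to k-1$ | $\max(\omega_Q,0)$ |
| unloading stop | one red, $k-1$ blue | $k-1\to1$ | $\max(-\omega_Q,0)$ |

For $k=1$ we have $a+b=0$, so there are no stops.

Let $\psi:[0,S^2]\to Q$ be the Hilbert curve. It preserves measure and satisfies $|\psi(s)-\psi(t)|\le C|s-t|^{1/2}$. A family of $u$ objects is placed at the points $\psi(iS^2/u)$, $1\le i\le u$. Each object then owns a piece of $Q$ of area $S^2/u$ and diameter at most $CS/\sqrt u$. Consequently,
$$\text{a square of side $v$ contains at most }(v\sqrt u/S+C)^2\text{ objects of the family.}\tag{11}$$

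*Step 2: its cost.* Join the objects by four optimal perfect matchings over the whole of $\Omega$.

| Load | From | To | Excess of origins in $Q$ |
|---|---|---|---|
| $0$ | low blue | low red | $-\alpha_Q$ |
| $1$ | low red, unloading | low blue, loading | $\alpha_Q-\omega_Q$ |
| $k-1$ | high blue, loading | high red, unloading | $\omega_Q-\alpha_Q$ |
| $k$ | high red | high blue | $\alpha_Q$ |

The excesses sum to zero, so the matchings exist. Every object is entered once and left once, at the right loads. We thus obtain a $k$-covering of the objects' points. Call its cost $E_0$.

In each box, either side of each matching consists of at most two families. Together they have at least $\theta S^2$ objects, where $\theta=(1-5\delta)/2$. In the parameter of $\psi$, their counting function is within 2 of a linear function. They can therefore be transported onto a constant density on $Q$ with displacements at most $C$.

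The differences of these densities are $\pm a\xi$ or $\pm b\xi$, up to rounding errors. The masses of the errors in the boxes have partial sums at most 2 in absolute value. The averages of a function $\varphi$ on adjacent boxes $Q,Q'$ differ by at most $CS^{-1}\int_{Q\cup Q'}|\nabla\varphi|$. By summation by parts, the errors have norm $\|\cdot\|_{-1,p}$ at most $C/S$.

Transport between equally many unit masses is optimized by a matching. So (6), (10) and Minkowski's inequality give
$$\Big(\frac{E_0}{2N}\Big)^{1/p}\le\theta^{-1/q}\big(|a|^p+|b|^p\big)^{1/p}\beta+C\le\frac{\beta}{(1-5\delta)\nu_k}+C.\tag{12}$$

*Step 3: extraction.* Subdivide the boxes into cells of side $\tau\in[2\delta^{-1/2},4\delta^{-1/2}]$, and take their centres as sites. For each colour, the targets are the points of that colour in the objects, together with two points at every site.

A box has $O(\Lambda S)$ stops, and $k\le\Lambda$. By (11), a square of side $v\ge1$ inside a box contains at most
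$$(1-3\delta)v^2+Cv+Ck$$
targets of one colour. The last term can be dropped if the square contains no stop.

We may thus apply Lemma 2 to each box and colour, with $\rho=1-2\delta$ and $\eta=\delta$. For a suitable $w=w(\delta)$, we take $w_y=wk$ if $y$ is within $2wk$ of a stop of its box, and $w_y=w$ otherwise. In each box,
$$\sum_yw_y^{2p+1}\le C_\delta\big(S^2+\Lambda S\,k^{2p+3}\big)\le C_\delta S^2,$$
provided $A\ge2p+4$.

Move the selected points onto the targets. Move every other point to the centre of its cell, where these points form a word, in any order. The sum of the $p$-th powers of all displacements has mean at most $C_\delta N$.

*Step 4: the charge of the words.* The objects in $Q$ have total charge $\Xi'_Q=2\alpha_Q+(k-2)\omega_Q$. By (10), the partial sums of $\Xi_Q-\Xi'_Q$ are at most $k+2$ in absolute value. The charge $\chi_z$ of the word in a cell $z\subset Q$ is the sum of four terms, each of which is a divergence.

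1. *The original charge of $z$, minus $\Xi_Q\tau^2/S^2$.* Lemma 1, applied in each box, gives a flow with $\mathbb E|F_e|^p\le C_\delta(\log S)^{p/2}$.
2. *The change caused by moving points onto targets.* Lemma 2 gives a flow with $\mathbb E\sum_e|F_e|^p\le C_\delta N$.
3. *$\Xi'_Q\tau^2/S^2$, minus the charge of the objects in $z$.* Spread the charge of each object uniformly over its piece, along shortest paths. By (11), each edge is used by at most $C_\delta$ objects, so $|F_e|\le C_\delta k$.
4. *$(\Xi_Q-\Xi_Q')\tau^2/S^2$.* Gather this charge in one cell of each box, and pass the partial sums from box to box. This gives $|F_e|\le Ck$.

Hence $\chi=\operatorname{div}F$, with
$$\mathbb E\sum_e|F_e/k|^p\le C_\delta N\big(1+\sqrt{\log\Lambda}/k\big)^p .$$

Apply Lemma 3 to the grid of sites and the loops of Step 2, noting that $m,n_0,n_w\le2N$. Then move the points back to their true positions. By (12),
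$$\ell_{\mathsf H}(k)\le\frac{\beta}{(1-5\delta)\nu_k}+Z,\qquad[Z]\le C_\delta\Big(1+\frac{\sqrt{\log\Lambda}}k\Big),$$
uniformly over box counts satisfying (5). Multiplying by $\nu_k\le k$ proves the proposition. ∎

## 7. Large capacity

We prove part (c). Let $t(u)\,u^{1-p/2}$ be the average cost of the optimal monopartite tour through $u$ uniform points in the unit square, and let $t_*=\liminf t(u)$. This number is positive by the nearest-neighbour bound, and finite by part (b). In our units $\mathbb E\,\mathsf T=2^{1-p/2}t(2N)N$. Since $\mathsf H_k\ge\mathsf T$, it suffices to prove
$$\limsup_{N\to\infty}\mathbb E\,\mathsf H_k/N\le2^{1-p/2}t_*.\tag{13}$$

Fix a small $\varepsilon>0$, and then a large integer $u$. Divide $\Omega$ into equal square *districts* of side $\sigma$, with $u/\sigma^2\to2-4\varepsilon$ as $N\to\infty$. As in [14], we set aside a *reserve*, consisting of the first $\lceil\varepsilon N\rceil$ points of each colour.

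*Roads.* Join the centres of adjacent districts by straight roads. Subdivide these by sites with spacing $\tau\in[4\varepsilon^{-1/2},8\varepsilon^{-1/2}]$. There are $m\le2N/\sigma$ sites.

Use Lemma 2, with $\rho=\eta=\varepsilon/2$ and $w_y=\tau$, to move two reserve points of each colour onto each site. The $p$-th powers of these displacements have mean sum at most $C_\varepsilon N/\sigma$.

*Words.* Call a district *full* if it has at least $u$ non-reserve points. A district fails to be full with probability at most $e^{-c(\varepsilon)u}$. In a full district, call the first $u$ non-reserve points *anchors*. They are independent and uniform in the district.

Move each remaining point to the nearest anchor of its district, or to the centre if the district is not full. The expected number of points that are not anchors is at most $5\varepsilon N$. In a full district, the distance from such a point to the nearest anchor has $p$-th moment at most $C$. So the $p$-th powers of these displacements have mean sum at most
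$$CN\big(\varepsilon+\sigma^pe^{-c(\varepsilon)u}\big).$$

The points of a district that were not moved onto the roads form its word. In a full district, order the word along an optimal monopartite tour of the anchors, keeping coincident points together. Start from the anchor nearest to the centre. Its distance $d$ from the centre satisfies $\mathbb E\,d^p\le C$.

*The tour.* For the moment, collapse every word onto the centre of its district. Its charge is the original charge of the district, corrected for the moves onto the roads. Lemmas 1 and 2, applied to the grid of districts, express this charge as the divergence of a flow. Sent along the roads, the flow satisfies
$$\mathbb E\sum_e|F_e/k|^p\le C_{\varepsilon,u}N(\sqrt\Lambda/k)^p=o(N).$$
Lemma 3 gives a $k$-tour of the collapsed configuration, whose cost $E'$ has mean at most $C_\varepsilon N/\sigma+o(N)$.

Now return the points to their anchors. A step between consecutive points of a word becomes an edge of the anchor tour, or has length zero. The step entering a word grows by at most $d$. The step leaving it grows by at most $d$ plus the closing edge of the anchor tour. Each of the $C(1+N/k)$ breaks lengthens two steps by at most $\sigma$. By Minkowski's inequality, the $p$-th root of the new cost is at most
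$$\Big(\sum\text{anchor tour costs}\Big)^{1/p}+E'^{1/p}+2\Big(\sum d^p\Big)^{1/p}+C\sigma(1+N/k)^{1/p}.$$

The anchor tours have total mean cost at most $N\,t(u)(u/\sigma^2)^{1-p/2}$. After moving all points back to their true positions, we obtain
$$\limsup_{N\to\infty}\Big(\frac{\mathbb E\,\mathsf H_k}N\Big)^{1/p}\le\big((2-4\varepsilon)^{1-p/2}\,t(u)\big)^{1/p}+C\varepsilon^{1/p}+r_\varepsilon(u),$$
where $r_\varepsilon(u)\to0$ as $u\to\infty$. Let $u\to\infty$ along a sequence with $t(u)\to t_*$, and then let $\varepsilon\to0$. This proves (13). ∎

## 8. Conclusions

The capacity interpolates between the bipartite and the monopartite TSP, and in two dimensions the change takes place at $k\asymp\sqrt{\log N}$. For $k=o(\sqrt{\log N})$, tours and coverings asymptotically cost $\gamma_k$ times the assignment. Their leading cost on a random instance can therefore be computed in polynomial time. The factor 2 of [1] is the first term of this sequence.

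For $p=2$ the constant has a simple meaning. For $k=o(\sqrt{\log N})$ the average cost is asymptotic to $\log N/(4\pi V_k)$, where $V_k=(k^2-2k+2)/4$. This number is the supremum of the variance of the position over closed walks on $\{0,\dots,k\}$ with steps $\pm1$.

When $k/\sqrt{\log N}$ tends to a positive constant, we have determined only the order of the cost. The existence and form of a limiting crossover function remain open.

## References

1. R. Capelli, S. Caracciolo, A. Di Gioacchino, E. M. Malatesta, *Exact value for the average optimal cost of bipartite traveling-salesman and 2-factor problems in two dimensions*, arXiv:1807.03559.
2. J. Beardwood, J. H. Halton, J. M. Hammersley, Proc. Cambridge Philos. Soc. **55**, 299 (1959).
3. M. Ajtai, J. Komlós, G. Tusnády, Combinatorica **4**, 259 (1984).
4. S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro, Phys. Rev. E **90**, 012118 (2014).
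5. L. Ambrosio, F. Stra, D. Trevisan, Probab. Theory Relat. Fields **173**, 433 (2019).
6. L. Ambrosio, F. Vitillaro, D. Trevisan, *Sharp PDE estimates for random two-dimensional bipartite matching with power cost function* (2024).
7. V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan, *Exact asymptotics for the 2D Euclidean random matching problem*, arXiv:2609.08717.
8. L. Ambrosio, M. Goldman, D. Trevisan, *On the quadratic random matching problem in two-dimensional domains*, arXiv:2110.14372.
9. S. Anily, J. Bramel, Naval Res. Logist. **46**, 654 (1999).
10. P. Chalasani, R. Motwani, SIAM J. Comput. **28**, 2133 (1999).
11. M. Charikar, S. Khuller, B. Raghavachari, SIAM J. Comput. **31**, 665 (2001).
12. J. He, G. Zhang, *A better approximation algorithm for $k$-delivery traveling salesman problem*, arXiv:2611.40818.
13. M. Haimovich, A. H. G. Rinnooy Kan, Math. Oper. Res. **10**, 527 (1985).
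14. M. Goldman, D. Trevisan, *Optimal transport methods for combinatorial optimization over two random point sets*, arXiv:2209.14615.
15. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (Birkhäuser, 2008).
16. M. Sekanina, *On an ordering of the set of vertices of a connected graph*, Publ. Fac. Sci. Univ. Brno **412**, 137 (1960).
17. E. Acerbi, N. Fusco, Arch. Ration. Mech. Anal. **86**, 125 (1984). For the choice of the truncation level, see L. Diening, J. Málek, M. Steinhauer, ESAIM Control Optim. Calc. Var. **14**, 211 (2008).
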